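# Multichannel SAR Autofocus Without a Known Low-Return Region: Optimal Accuracy from the Edges of a Speckled Scene

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multichannel autofocus (MCA) corrects arbitrary phase errors in synthetic aperture radar (SAR) data, provided that a nearly dark part of the image is known in advance. We show that the dark region need be neither known nor dark, and we determine the best possible accuracy. The model is an $M\times N$ image of independent Gaussian speckle on a Cartesian grid, with $N\le M^2$ and an unknown bounded power map that is not nearly periodic in cross-range. Suppose that a fixed fraction of the range bins have edges of fixed contrast and width $\Delta\le M/\ln M$. A new algorithm, running in nearly linear time, then achieves mean-square phase error $\Delta/N$ up to logarithmic factors, which is optimal. If the power map is piecewise smooth with sharp edges and is bounded below, and $N$ exceeds a fixed power of $\ln M$, the error is $(2+o(1))\ln M/\mathcal E$, where $\mathcal E$ is the total strength of the edges. No method has an asymptotically smaller worst-case error, even if it is given the entire power map. The results are asymptotic, and the powers of the logarithm are large.

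**Index Terms**—SAR autofocus, blind deconvolution, multichannel, speckle, map drift, Cramér–Rao bound, minimax estimation.

## I. INTRODUCTION

Errors in the measured path of a SAR platform multiply each pulse by an unknown phase. For the range-compressed data this reads

$$\tilde G[k,n]=e^{j\phi[k]}G[k,n],\tag{1}$$

where $k=0,\dots,M-1$ indexes pulses, $n=0,\dots,N-1$ indexes range bins, and each column of $G$ is the DFT of a column of the focused image $g$. All columns are blurred by one all-pass filter, which may spread a pixel over the whole image.

Morrison, Do and Munson [1] showed that this shared filter can be found by linear algebra if $g$ nearly vanishes on a known set of pixels. Their MCA algorithm needs no point targets, and its output does not depend on the severity of $\phi$. They propose to obtain the low-return set from the antenna pattern, or from shadows, roads and water. For the latter, they note that the set can be read from the defocused image only when the blur is mild. They also observe that a gradual antenna taper makes the problem poorly conditioned in noise.

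Two questions follow. Can a severely blurred scene without point targets be focused when nothing is known about where it is dark? And what property of the scene fixes the attainable accuracy?

Later versions of MCA widen the range of look angles and improve the solver [2]–[4], but they keep a known image constraint. Theory for blind gain and phase calibration assumes a known subspace or sparse signals [5], [6]. Guarantees for multichannel sparse deconvolution [7], [8] give exact recovery, but they require independent sparse inputs and a number of channels polynomial in $M$. Calibration from Toeplitz covariances [9] can be made efficient [10], but that result assumes identically distributed channels, small phase errors and $N>M^2$.

Several practical methods need no support constraint. They include map drift [11], shear averaging [12], phase gradient autofocus (PGA) [13], sharpness maximization [14] and shadow-based PGA [15]. We know of no proof that any of them is optimal, or succeeds with few range bins, for an unknown distributed scene and arbitrary $\phi$. The closest statistical work estimates a smooth modulation of one stationary process with unknown spectrum [16], [17].

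We answer both questions for Gaussian speckle with fixed contrast. The accuracy is governed by the *edges* of the scene. If the scene is not nearly periodic and enough range bins have sharp edges, polylogarithmically many range bins suffice for every $\phi$. If the scene is also piecewise smooth, with power bounded below, not knowing it costs nothing asymptotically. In that case our algorithm is asymptotically at least as accurate as MCA and its successors, although they are told where the low-return region is.

The algorithm builds on familiar ideas. Its first stage is a variant of shear averaging. Its second is a linearized map drift, related to [16], with windows that shrink as in PGA. Its third is one step of Fisher scoring. The difficulty is that each range bin must locate its own edges from the same speckle that is used to measure the phase. We resolve this through the independence of speckle magnitudes and phases, and then by conditioning on a sparse set of pixels.

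Section II states the model and the results. Section III describes the algorithm. Sections IV and V prove the two upper bounds, and Section VI proves the lower bound. Section VII draws consequences for data acquisition.

## II. PROBLEM SETUP

### A. Notation

Pulse and pixel indices are taken modulo $M$, and $|s|$ is the cyclic distance from $s$ to $0$. Let $\Lambda=\ln M$ and $e(x)=e^{j2\pi x}$, and let $F$ be the unitary DFT matrix. For a function $x$ of the pulse index, define

$$\|x\|^2=\frac1M\sum_k|x[k]|^2,\qquad \check x_s=\frac1M\sum_kx[k]e(ks/M).$$

Then $\|x\|^2=\sum_s|\check x_s|^2$, and multiplying the data by $x$ convolves the image with $\check x$. A *multiplier* $\mu$ acts by $\check x_s\mapsto\mu(s)\check x_s$. For a function of the pixel index, let $\nabla_sx[m]=x[m+s]-x[m]$.

A number $\kappa\in(0,1/50]$ is fixed throughout, and the positive constants $c,C$ depend only on $\kappa$. We take $M$ sufficiently large. Terms $o(1)$ vanish as $M\to\infty$, uniformly over the scenes and phase errors considered.

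### B. Scene Model

The pixels $g[m,n]$ are independent circular complex Gaussians with unknown variances $p[m,n]\in[0,1]$. The *power map* $p$ includes the reflectivity, the antenna pattern and the receiver noise. White noise can be included in this way because an all-pass filter preserves its distribution. The phase error $\phi$ is arbitrary.

A constant phase and a cyclic image shift cannot be identified when $p$ is unknown. We therefore use the loss

$$\mathcal L(\hat\phi,\phi)=\min_{\alpha\in\mathbb R,\ \tau\in\mathbb Z}\ \frac1M\sum_k\big|e^{j\hat\phi[k]}-e^{j(\phi[k]+\alpha+2\pi\tau k/M)}\big|^2 .$$

Let $c_n(d)=M^{-1}\sum_mp[m,n]e(-dm/M)$. We use three conditions.

**(A) Aperiodicity.** The integers $1\le d\le1/\kappa$ for which $N^{-1}\sum_n|c_n(d)|^2\ge\kappa$ have greatest common divisor one.

**(B$_\Delta$) Contrast down to width $\Delta$.** For every integer $v$ with $\Delta\le v\le\kappa M$, at least $\kappa N$ columns contain two adjacent runs of $v$ pixels whose mean powers differ by at least $\kappa$.

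**(C) Piecewise smoothness.** We have $\kappa\le p\le1$. In each column, the positions $t$ with $|\nabla_1p[t]|\ge\kappa$, called *edges*, are at least $\kappa M$ apart. Elsewhere $|\nabla_1p|\le1/(\kappa M)$. At least $\kappa N$ columns have an edge.

Some condition like (A) is necessary. If every column of $p$ has period $M/2$, the relative phase of the even and odd pulses does not affect the distribution of the data. Condition (B$_\Delta$) allows arbitrary texture, and the positions and columns may change with $v$. Condition (C) implies (B$_1$) with $\kappa$ replaced by $\kappa^2/4$.

*Example (an unknown low-return region):* Suppose that each column has an interval, of length between $\kappa_0M$ and $(1-\kappa_0)M$, on which $p\le a_n$ and outside which $p\ge a_n+\kappa_0$. Then (B$_1$) clearly holds for some $\kappa$ depending only on $\kappa_0$.

So does (A). Such profiles, rescaled to a circle of length one, lie in a weak-* compact class. No member has a period smaller than one, so each has nonzero Fourier coefficients on a finite set of lags with greatest common divisor one. By compactness, finitely many such sets and one positive threshold cover the class. A fixed fraction of the columns then share one set.

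### C. Main Results

The algorithm, which we call edge-tracking autofocus (ETA), is given $\tilde G$, $\kappa$ and $\Delta$. It uses $O(NM\Lambda^2)$ operations. Expectations are over the speckle and the algorithm's random choices.

**Theorem 1 (Autofocus of an unknown scene):** Let $N\le M^2$ and $1\le\Delta\le M/\Lambda$. Under (A) and (B$_\Delta$), the first two stages of ETA satisfy

$$\sup_\phi\ \mathbb E\,\mathcal L(\hat\phi,\phi)\le\frac{C\Delta\Lambda^{60}}{N}.$$

For $p>0$, define

$$\lambda_s=\sum_{m,n}\frac{(p[m+s,n]-p[m,n])^2}{p[m,n]\,p[m+s,n]},\qquad \rho(p)=\sum_{s\ne0}\frac1{\lambda_s}.$$

Section VI shows that $\rho(p)$ is the Cramér–Rao bound when $p$ is known. Under (C), define the *edge strength*

$$\mathcal E=\sum_{\text{edges }(t,n)}\frac{(p[t+1,n]-p[t,n])^2}{p[t,n]\,p[t+1,n]} .$$

**Theorem 2 (Exact asymptotic error):** Let $\Lambda^{160}\le N\le M^2$. Under (A) and (C), ETA with $\Delta=1$ and all three stages satisfies

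$$\sup_\phi\ \mathbb E\,\mathcal L(\hat\phi,\phi)\le(1+o(1))\,\rho(p),\qquad \rho(p)=(2+o(1))\frac{\ln M}{\mathcal E}.$$

**Theorem 3 (Lower bound):** Let $p>0$ be any power map with $\rho(p)<\infty$. Every estimator, even one that knows $p$, satisfies

$$\sup_\phi\ \mathbb E\,\mathcal L(\hat\phi,\phi)\ge c\min\{1,\rho(p)\},$$

where $c$ is absolute. As $\rho(p)\to0$, the right side can be replaced by $(1-o(1))\rho(p)$.

Thus Theorem 2 is sharp, including its constant, for each individual scene. Section VII shows that Theorem 1 is sharp up to logarithmic factors.

## III. RESTORATION FRAMEWORK

Draw disjoint random batches of $N_0=\lfloor N/\Lambda^2\rfloor$ columns. Stage 1 uses one batch, and each round of Stage 2 uses a new one. Together they use at most $2N/\Lambda$ columns. Stage 3 uses the rest. If any step is undefined, the algorithm returns zero.

Given a current estimate $\hat\phi$, a column of corrected data is $Y=e^{-j\hat\phi}\tilde G[\cdot,n]$. Its image is $y=F^HY$.

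### A. Stage 1: Aligning Neighboring Pulses

For $1\le d\le1/\kappa$, compute over the batch

$$R_d[k]=\frac1{N_0}\sum_n\tilde G[k+d,n]\,\overline{\tilde G[k,n]}\;\overline{\tilde G[d,n]}\,\tilde G[0,n].$$

Accept the lag $d$ if $\min_k|R_d[k]|\ge\kappa/2$. Fix a shortest walk on the integers from $0$ to $1$ whose steps are accepted lags or their negatives.

Follow the translate of this walk from $k$ to $k+1$. Add $\arg R_d[k']$ for a step from $k'$ to $k'+d$, and subtract it for the reverse step. Call the total $\eta[k]$, let $\bar\eta$ be its mean over $k$, and set $\hat\phi[k]=\sum_{l<k}(\eta[l]-\bar\eta)$.

### B. Stage 2: Tracking Edges

A local slope of the residual phase displaces the corresponding subaperture image. This changes the power in a window placed on an edge. Stage 2 measures that change at successively finer scales.

Fix a smooth, real, even, nonzero function $H$ supported on $[-1,1]$, and put $H_v[m]=v^{-1/2}H(m/v)$. Use the scales $v_i=2^{1-i}M/\Lambda$ for $i=1,\dots,J$, where $v_J$ is the last one that is at least $\max\{\Delta,\Lambda^{26}\}$.

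At scale $v$, let $t$ range over the multiples of $\lfloor v/\Lambda\rfloor$ in $[0,M)$. For each column of the batch, define

$$X_t[k]=\sum_mH_v[m-t]\,y[m]\,e(-km/M),\qquad W_t[k]=|X_t[k]|^2,$$

$$b_t=\frac1v\sum_m(H^2)'\Big(\frac{m-t}v\Big)|y[m]|^2,\qquad \omega_t=\frac{\sinh(\Lambda^2b_t)}{\sum_{t'}\cosh(\Lambda^2b_{t'})}.$$

Here $b_t$ measures the local slope of the intensity, and the weights $\omega_t$ favor the steepest windows. Let $\bar S[k]$ and $\bar B$ be the batch averages of

$$S[k]=\sum_t\omega_tW_t[k],\qquad B=\sum_t\omega_tb_t .$$

Let $\Pi$ be the projection onto $0<|s|\le v/\Lambda^5$, and let $\partial$ be the multiplier $js/v$. Add to $\hat\phi$ the real function

$$u=\partial^{-1}\Pi\bar S/\bar B .\tag{2}$$

### C. Stage 3: Reweighting

Set $L=\lceil\Lambda^{1/4}\rceil$, $r=\lceil\Lambda^{1/2}\rceil$ and $Q=\lceil\Lambda^2\rceil$. Process each unused column as follows.

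1. Take the multiples of $L$ in $[0,M)$ and shift them cyclically by an independent uniform offset. Call these pixels *pilots*. Let $x_i$ be their intensities $|y|^2$, in cyclic order.
2. Put $d_i=\sum_{l=1}^Q(x_{i+l}-x_{i+1-l})$. Declare an edge at pilot $i$ if $|d_i|\ge\kappa Q/2$ and $|d_i|$ is maximal within $2Q$ pilots of $i$.
3. Split each arc between declared edges, or the whole column if there are none, into $\lceil\Lambda\rceil$ nearly equal pieces. On each piece, let $\hat p$ be the mean pilot intensity, clipped to $[\kappa,1]$.
4. Let $q$ be the centered moving average of $1/\hat p$ over $2r+1$ pixels. Set $w_s[m]=\nabla_sq[m]$ if neither $m$ nor $m+s$ is a pilot, and $w_s[m]=0$ otherwise.

For $s\ne0$, sum over these columns and over $m$ to form

$$T_s=\sum w_s[m]\,y[m+s]\,\overline{y[m]},\qquad \Gamma_s=\sum w_s[m]\big(|y[m]|^2-|y[m+s]|^2\big).$$

Add to $\hat\phi$ the function $u$ with $\check u_0=0$ and $\check u_s=T_s/(j\Gamma_s)$. It is real because $T_{-s}=-\overline{T_s}$ and $\Gamma_{-s}=\Gamma_s$.

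### D. Computational Cost

Stage 1 costs $O(M)$ per column. In Stage 2, the coefficients of $W_t$ are the autocorrelation of a segment of length $O(v)$. They cost $O(v\Lambda)$ by FFT, for each of $O(\Lambda M/v)$ windows. In Stage 3, $T_s$ and $\Gamma_s$ are differences of correlations and cost $O(M\Lambda)$ per column. Each column is used once, so the total is $O(NM\Lambda^2)$.

## IV. PERFORMANCE ANALYSIS

### A. Preliminaries

Write $Z=O_*(x)$ if, for every fixed $a\ge1$, the $L^{a\Lambda}$ norm of $Z$ is at most $C_ax$. We use the following standard facts.

- A centered Gaussian with standard deviation at most $x$ is $O_*(\sqrt\Lambda\,x)$.
- If $g$ is a centered Gaussian vector with covariance at most $I$, then $g^HAg-\mathbb Eg^HAg=O_*(\Lambda\|A\|_F)$, by hypercontractivity.
- Bounds multiply under products. They are preserved by averages, conditional expectations and maxima over $M^{O(1)}$ terms.
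- An average of $N_0$ independent centered $O_*(x)$ variables is $O_*(x\sqrt{\Lambda/N_0})$, by the Marcinkiewicz–Zygmund inequality.
- If $Z=O_*(x)$, then $|Z|\le Cx$ except with probability $O(M^{-10})$. We call this high probability (w.h.p.).

Since $\mathcal L\le4$ and $N\le M^2$, the failure events below contribute $o(1/N)$ to the risk.

For a multiplier $\mu$, let $V(\mu)$ be its maximum modulus plus its total variation. Summation by parts and the $O(\Lambda)$ bound on Dirichlet kernels give

$$\|\mu x\|_\infty\le C\Lambda V(\mu)\|x\|_\infty .\tag{3}$$

Theorem 1 is trivial for $N<\Delta\Lambda^{50}$. We therefore assume $N\ge\Delta\Lambda^{50}$ and put

$$\delta=\Lambda^{12}/\sqrt N\le\Lambda^{-13}.$$

By Hoeffding's inequality for sampling without replacement, w.h.p. the first batch has averages at least $3\kappa/4$ for the lags in (A). Likewise, each later batch contains at least $\kappa N_0/2$ columns satisfying (B$_\Delta$) at the run length used below. We condition on such a choice of batches.

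### B. Initialization

**Proposition 1 (Small increments):** After Stage 1, w.h.p.,

$$\phi[k]-\hat\phi[k]\equiv\alpha+2\pi\tau k/M+\theta^{(0)}[k]\pmod{2\pi},$$

where $\tau$ is an integer and $\theta^{(0)}$ is real, $M$-periodic and of mean zero. All increments of $\theta^{(0)}$ are at most $C\delta\Lambda^{-8}$ in modulus.

*Proof:* We have $\mathbb E\,G[k+d,n]\overline{G[k,n]}=c_n(d)$. Wick's formula gives

$$\mathbb ER_d[k]=e^{j(\phi[k+d]-\phi[k]-\phi[d]+\phi[0])}\ \frac1{N_0}\sum_n\big(|c_n(d)|^2+|c_n(k)|^2\big).$$

The deviation from this mean is $O_*(\Lambda^{5/2}/\sqrt{N_0})$, hence w.h.p. at most $C\delta\Lambda^{-8}$ for all $d,k$. Every lag in (A) is therefore accepted. For every accepted lag, $\arg R_d[k]$ has error at most $C\delta\Lambda^{-8}$.

By Bézout's identity, the walk has length at most $C$. The increments of $\phi-\hat\phi$ are thus congruent to $\alpha'+\xi[k]$, where $\alpha'$ is constant and $|\xi[k]|\le C\delta\Lambda^{-8}$. Summing around the cycle shows that $\alpha'+\bar\xi=2\pi\tau/M$ for an integer $\tau$. Take $\theta^{(0)}$ with mean zero and increments $\xi-\bar\xi$. ∎

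Our conditions are invariant under image shifts. We absorb $\alpha$ and $\tau$ into the scene, so that from now on $Y=e^{j\theta}G$. The *residual* $\theta$ is always independent of the columns about to be used, and we condition on it. Let $\Theta=F^H\operatorname{diag}(\theta)F$.

### C. One Round of Edge Tracking

Call $\theta$ *flat at scale $v$* if, for all $k$ and $d$,

$$|\theta[k+d]-\theta[k]|\le\delta\,(1+v|d|/M).$$

This permits $\theta$ to be large. For $d=\lfloor M/v\rfloor$, the difference on the left is at most $2\delta$. The multiplier $(js/v)/(e(-ds/M)-1)$, restricted to the range of $\Pi$, has $V\le C$. Hence (3) gives, for flat $\theta$ and any multiplier $\mu$,

$$\|\mu\Pi\partial\theta\|_\infty\le C\Lambda V(\mu\Pi)\,\delta .\tag{4}$$

**Proposition 2 (One round):** Let $\max\{\Delta,\Lambda^{26}\}\le v\le M/\Lambda$, and let $\theta$ be flat at scale $v$. Put $\zeta=\delta/\sqrt v+\delta^2$ and $\epsilon=\Pi\theta-u$, with $u$ from (2). Then w.h.p.

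$$\|\partial\epsilon\|_\infty\le C\delta\Lambda^{-8},\qquad \|\epsilon\|\le C\Lambda^5v\zeta .$$

*Proof:* Superscripts $0$ and $1$ denote the value at $\theta=0$ and the term linear in $\theta$.

*Step 1: Expansion of the power.* Let $h_d=M^{-1/2}\sum_mH_v[m]e(dm/M)$. Parseval's identity, applied to $H_v$ and its second difference, gives $\sum_d|h_d|^2(1+v|d|/M)^4\le C$. Also,

$$e^{-j\theta[k]}X_t[k]=\sum_dh_d\,e(dt/M)\,e^{j(\theta[k+d]-\theta[k])}\,G[k+d].$$

Expand the last exponential to first order. The covariance of $G$ is at most $I$. By flatness, the constant term, the linear term and the remainder are Gaussians with standard deviations at most $C$, $C\delta$ and $C\delta^2$. Therefore

$$W_t=W_t^0+W_t^1+O_*(\Lambda\delta^2),\qquad W_t^0=O_*(\Lambda),\qquad W_t^1=O_*(\Lambda\delta).$$

*Step 2: Stability of the weights.* Define $X_t'$ like $X_t$, with $H'$ in place of $H$. Then $b_t=2M^{-1}\sum_kX_t[k]\overline{X'_t[k]}$. The same expansion gives $b_t=b_t^0+b_t^1+O_*(\Lambda\delta^2)$ and $b_t^0=O_*(\Lambda)$.

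Write $b_t=y^H\Psi y$ with $\Psi$ diagonal, so that $b_t^1=jg^H(\Psi\Theta-\Theta\Psi)g$. The commutator has zero diagonal, so this form is centered. In the pulse domain, $\Psi$ is circulant, with entries $\psi_d$ say. By flatness and Parseval's identity,

$$\|\Psi\Theta-\Theta\Psi\|_F^2\le M\delta^2\sum_d|\psi_d|^2(1+v|d|/M)^2\le C\delta^2/v .$$

Thus $\max_t|b_t-b_t^0|=O_*(\Lambda\zeta)$.

Let $\pi$ be the probability distribution on pairs $(t,\pm)$ proportional to $\exp(\pm\Lambda^2b_t)$. Then $\omega_t=\pi(t,+)-\pi(t,-)$. It follows that $\sum_t|\omega_t|\le1$, and that $b\mapsto\omega$ is $2\Lambda^2$-Lipschitz from $\ell^\infty$ to $\ell^1$. Consequently,

$$S=\sum_t\omega_t^0(W_t^0+W_t^1)+O_*(\Lambda^4\zeta),\qquad B=B^0+O_*(\Lambda^4\zeta).\tag{5}$$

*Step 3: The gain is bounded below.* We always have $B\ge0$. The entropy of $\pi$ is at most $\ln 2M$, so also $B\ge\max_t|b_t|-\Lambda^{-2}\ln2M$.

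Consider a column satisfying (B$_\Delta$) at run length $\lceil Kv\rceil$, where $K$ is a large constant. For real $t$, let

$$a(t)=v^{-1}\sum_mH((m-t)/v)^2\,p[m].$$

The average of $a$ over a run is $\int H^2$ times the mean power of the run, plus $O(1/K)$. Its averages over the two runs therefore differ by at least $c$. Hence $|va'(t)|\ge c$ for some $t$.

Since $|v^2a''|\le C$, the same bound, with a smaller $c$, holds at a grid point. Now $\mathbb Eb_t^0=-va'(t)$, and $b_t-\mathbb Eb_t^0=O_*(\Lambda/\sqrt v+\Lambda\zeta)$. Thus $B\ge c$ for these columns, and $\bar B\ge c$ w.h.p.

*Step 4: Conditioning on the magnitudes.* The weights $\omega^0_t$ depend only on the intensities $I[m]=|g[m]|^2$. Given $I$, the pixel phases are independent and uniform. The coefficient of $W_t$ at $s$ is

$$\sum_mH_v[m+s-t]\,H_v[m-t]\;y[m+s]\,\overline{y[m]} .\tag{6}$$

It follows that $\mathbb E[W_t^0\mid I]$ is constant in $k$, and is annihilated by $\Pi$. The selection of edges therefore causes no bias at $\theta=0$.

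To first order $y=g+j\Theta g$. The linear part of $y[m+s]\overline{y[m]}$ thus has conditional mean $j\check\theta_s(I[m]-I[m+s])$. Put $\sigma=s/v$ and $x_m=(m-t)/v$. By (6), the coefficient of $\mathbb E[W_t^1\mid I]$ at $s\ne0$ is

$$j\sigma\check\theta_s\cdot\frac1v\sum_mI[m]\,H(x_m)\,\frac{H(x_m+\sigma)-H(x_m-\sigma)}{\sigma}=j\sigma\check\theta_s\,\big(b_t^0+\mu_t(s)\big).$$

This defines $\mu_t$. By Taylor's theorem,

$$|\mu_t|\le C\sigma^2\max I,\qquad |d\mu_t/d\sigma|\le C|\sigma|\max I .$$

Let $\bar\mu$ be the batch average of $\sum_t\omega_t^0\mu_t$. Since $\max I=O_*(\Lambda)$ and $|\sigma|\le\Lambda^{-5}$ on the range of $\Pi$, we have $V(\bar\mu\Pi)=O_*(\Lambda^{-9})$.

*Step 5: Averaging over the batch.* Let $Z$ be the batch average of $\sum_t\omega^0_t(W_t^0-\mathbb E[W_t^0\mid I])$. Its summands are independent and centered. For $y=g$ and $s\ne0$, the form (6) has zero diagonal and Frobenius norm at most $C/\sqrt v$. Therefore

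$$Z[k]=O_*(\Lambda^{3/2}/\sqrt{N_0}),\qquad \check Z_s=O_*(\Lambda^{3/2}/\sqrt{vN_0}).$$

The corresponding centered average for $W_t^1$ is $O_*(\Lambda^{3/2}\delta/\sqrt{N_0})$, and $N_0^{-1/2}\le\delta$. Combining (3)–(5) with Step 4, we obtain

$$-\bar B\,\partial\epsilon=\Pi\bar S-\bar B\,\Pi\partial\theta=\Pi Z+\bar\mu\Pi\partial\theta+Z',\qquad \|Z'\|_\infty=O_*(\Lambda^5\zeta).$$

Each term on the right is w.h.p. at most $C\delta\Lambda^{-8}$ in maximum norm. This follows from (3) for the first term, from (4) for the second, and from $\zeta\le2\delta\Lambda^{-13}$ for the third. With Step 3, the first claim follows.

For the second claim, apply $\partial^{-1}$ and use Parseval's identity. The first term has norm at most $C\Lambda^{3/2}\sqrt{v/N_0}$, because $\sum s^{-2}<\infty$. The second has norm at most $C\Lambda\delta$, because $|\bar\mu(s)/\sigma|\le C$. The third has norm at most $Cv\Lambda^5\zeta$, which dominates the other two. ∎

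### D. Proof of Theorem 1

Let $\theta^{(i)}$ be the residual after round $i$. Attach the index $i$ to $\Pi$, $\partial$ and $\epsilon$ in that round. The projections are nested, so

$$\theta^{(i)}=(1-\Pi_1)\theta^{(0)}+\sum_{l<i}(\Pi_l-\Pi_{l+1})\epsilon_l+\epsilon_i .\tag{7}$$

We show by induction that $\theta^{(i)}$ is flat at scale $v_{i+1}=v_i/2$. Proposition 1 gives this for $i=0$, with $v_1=M/\Lambda$. Suppose it holds for all smaller indices. Then Proposition 2 applies to rounds $1,\dots,i$, and we bound the three parts of (7) by (3).

- The first part is obtained from the increments of $\theta^{(0)}$ by the multiplier $1/(e(-s/M)-1)$ on $|s|>M/\Lambda^6$. This multiplier has $V\le C\Lambda^6$, so the first part is at most $C\delta/\Lambda$.
- Each term of the sum is obtained from $\partial_l\epsilon_l$ by a multiplier with $V\le C\Lambda^5$. It is therefore at most $C\delta/\Lambda^2$. There are at most $2\Lambda$ terms.
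- The increments of $\epsilon_i$ are obtained from $\partial_i\epsilon_i$ by a multiplier with $V\le Cv_i/M$. They are at most $C\delta\Lambda^{-7}v_i/M$.

For large $M$, these bounds give flatness at scale $v_{i+1}$ with the same $\delta$. The induction is complete.

Finally, $v_J\le2\Delta\Lambda^{26}$, so $v_J\delta^2\le2$. By (7) and the second bound of Proposition 2,

$$\|\theta^{(J)}\|^2\le C\Lambda^{10}v_J\delta^2\le C\Delta\Lambda^{60}/N .$$

Since $\mathcal L\le\|\theta^{(J)}\|^2$, the theorem follows. ∎

When $\Delta=1$, the residual has mean zero and is flat at a scale below $\Lambda^{26}$. Hence w.h.p.

$$\|\theta^{(J)}\|_\infty\le\delta_*:=\Lambda^{38}/\sqrt N .\tag{8}$$

## V. ATTAINING THE CRAMÉR–RAO BOUND

In this section we assume the hypotheses of Theorem 2. Stage 2 does not use the constant in (B$_1$), so (8) holds. We condition on $\theta=\theta^{(J)}$, and note that $\delta_*\le\Lambda^{-42}$. By symmetry, we consider only $0<s\le M/2$.

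A pair $(m,m+s)$ *straddles* an edge $t$ if $t-s<m\le t$. For a bounded function $x$ of bounded total variation, we repeatedly use

$$\sum_m|\nabla_sx[m]|\le Cs,\qquad \sum_m|\nabla_sx[m]|^2\le Cs .$$

### A. Information Carried by Edges

**Proposition 3 (Size of the information):** We have $cNs\le\lambda_s\le CNs$ and $\rho(p)=(2+o(1))\Lambda/\mathcal E$. Also $cN\le\mathcal E\le CN$.

*Proof:* The bounds on $\mathcal E$ and the upper bound on $\lambda_s$ follow directly from (C). For $s\le\kappa^2M/2$, each edge is straddled by $s$ pairs with $|\nabla_sp|\ge\kappa/2$. This gives the lower bound in that range.

For larger $s$, Parseval's identity gives

$$\lambda_s\ge M\,|1-e(ds/M)|^2\sum_n|c_n(d)|^2$$

for every $d$. By Bézout's identity, some lag in (A) satisfies $|1-e(ds/M)|\ge c|1-e(s/M)|$. Hence $\lambda_s\ge cNM$.

For $s\le M/\Lambda$, the straddling pairs contribute $s\mathcal E(1+O(s/M))$, and the others contribute $O(Ns^2/M)$. Thus $\lambda_s=(1+o(1))s\mathcal E$. The remaining values of $s$ contribute $O(\ln\Lambda/N)$ to $\rho(p)$. ∎

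### B. Quality of the Weights

Summing over the columns of Stage 3 and over $m$, define

$$\gamma_s=-\sum w_s[m]\,\nabla_sp[m],\qquad \beta_s=\sum w_s[m]^2\,p[m]\,p[m+s].$$

**Proposition 4 (The weights are efficient):** With high probability over the pilots, $q$ has total variation at most $C$ in every column, $\gamma_s\ge cNs/r$ for all $s$, and

$$\sum_{s\ne0}\beta_s/\gamma_s^2\le(1+o(1))\rho(p).$$

*Proof:* *Step 1: Locating edges.* We have $|y[m]|^2-|g[m]|^2=O_*(\Lambda\delta_*)$. Hence w.h.p. every $d_i$ is within $o(1)$ of its value computed from the independent exponential variables $|g[m]|^2$.

Consider an edge with jump $a$, and let $i_0$ be the last pilot at or before it. Near this edge, the unperturbed $d_i$ has mean $a(Q-|i-i_0|)_++o(1)$. Away from all edges its mean is $o(1)$. By Bernstein's inequality, w.h.p. all deviations are at most $C\sqrt{Q\Lambda}=o(Q)$. Exactly one edge is therefore declared within $Q$ pilots of each true edge, and none elsewhere.

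For $l=|i-i_0|\le Q$, the unperturbed variable $\operatorname{sign}(a)(d_{i_0}-d_i)$ has mean at least $\kappa l-o(1)$. It involves at most $3l$ exponentials, with coefficients of modulus at most two. The probability that it is at most $\kappa l/2$ is thus at most $e^{-cl}$. Summing over $l\ge\Lambda^{1/8}$, the location error is $O(L\Lambda^{1/8})=o(r)$ with probability $1-o(1)$.

Call a column *accurate* if all its location errors are at most $r/4$ and no pilot lies within $\sqrt L$ of an edge. Because of the random offset, this has probability $1-o(1)$. By Hoeffding's inequality, w.h.p. all but $o(N)$ of the Stage 3 columns are accurate.

*Step 2: Estimating levels.* Each piece has between $cM/\Lambda$ and $CM/\Lambda$ pixels. At most $CQL$ of them lie between a true edge and its declared position. Hence w.h.p. $|\hat p-p|\le C/\Lambda$ at all other pixels. It follows that, in every column, $q$ has total variation at most $C$ and $|\nabla_1q|\le C/r$.

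*Step 3: Shifts $s\ge\Lambda$.* The ideal weights $w_s^\circ=\nabla_s(1/p)$, used on all columns, would give $\gamma_s=\beta_s=\lambda_s$. In an accurate column, $q-1/p$ has bounded variation and is $O(1/\Lambda)$ outside $O(r)$ pixels. Thus

$$\sum_m|\nabla_s(q-1/p)[m]|^2\le Cs/\Lambda+Cr=o(s).$$

A window of length $s$ contains at most $s/L+2$ pilots. Pairs containing a pilot therefore contribute $O(s/L+1)=o(s)$ to $\sum_m|w_s^\circ|^2$. So $\sum_m|w_s-w_s^\circ|^2=o(s)$.

The inaccurate columns and those used in Stages 1 and 2 number $o(N)$, and each contributes $O(s)$. By the Cauchy–Schwarz inequality and Proposition 3, both $\gamma_s$ and $\beta_s$ equal $(1+o(1))\lambda_s$.

*Step 4: Shifts $s<\Lambda$.* Put $\nu_s=s\min\{1,s/r\}$. Since $|w_s|\le C\min\{1,s/r\}$, each column contributes at most $C\nu_s$ in modulus to $\gamma_s$ and to $\beta_s$.

In an accurate column, the pairs that straddle no edge contribute $O(s^2/M)=o(\nu_s)$ to $\gamma_s$. Near an edge, $q$ is a linear ramp of length $2r+1$ and height at least $\kappa/2$. Its center is within $r/4+1$ of the edge, and its direction is opposite to the jump of $p$. Every straddling pair therefore satisfies

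$$-\nabla_sq\,\nabla_sp\ge c\min\{1,s/r\}.$$

Only $o(s)$ of these $s$ pairs contain a pilot. Indeed, none does if $s\le\sqrt L-1$, and at most $2s/L+2$ do in general.

Hence $\gamma_s\ge cN\nu_s\ge cNs/r$ and $\beta_s\le CN\nu_s$. These shifts contribute at most

$$\frac CN\sum_{s<\Lambda}\frac1{\nu_s}\le\frac{C(r+\ln\Lambda)}N=o(\Lambda/N).$$

Proposition 3 completes the proof. ∎

### C. Proof of Theorem 2

Fix a column and let $P=\operatorname{diag}(p)$. By (8), the covariance of $y$ is

$$\Sigma=e^{j\Theta}Pe^{-j\Theta}=P+j(\Theta P-P\Theta)+E,\qquad \|E\|_{\rm op}\le C\delta_*^2 .$$

Condition on the pilot positions and values, which fixes the weights. On the other pixels, $y=z+y'$, where $z$ is the conditional mean and $y'$ is an independent centered Gaussian vector.

The pilot block of $\Sigma$ is at least $\kappa I$, and the cross block has norm at most $C\delta_*$. So the covariance of $z$ is at most $C\delta_*^2I$, and $\max_m|z[m]|\le C\sqrt\Lambda\,\delta_*$ w.h.p. The covariance of $y'$ is at most $(1+C\delta_*)P$. On the nonpilot entries,

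$$\mathbb E[yy^H\mid\text{pilots}]=\Sigma+E',\qquad E'=zz^H-\mathbb Ezz^H .$$

*Bias.* It follows that $\mathbb E[T_s\mid\text{pilots}]=j\check\theta_s\gamma_s+A_s$, where

$$A_s=\sum_n\sum_mw_s[m]\,(E+E')[m+s,m].$$

We use the decomposition

$$\nabla_sq[m]=\sum_t\nabla_1q[t]\;\mathbf 1\{t-s<m\le t\},\qquad \sum_t|\nabla_1q[t]|\le C .$$

For fixed $t$, let $\sum'$ run over $t-s<m\le t$, omitting pairs that contain a pilot. By the Cauchy–Schwarz inequality,

$$\sum_s\frac1{s^2}\Big|{\sum}'E[m+s,m]\Big|^2\le\sum_{i=1}^{\lfloor M/2\rfloor}\frac1i\sum_{s\ge i}\big|E[t+1-i+s,\ t+1-i]\big|^2\le C\Lambda\delta_*^4 .$$

The last step bounds each column norm of $E$ by $\|E\|_{\rm op}$.

The sum $\sum'E'[m+s,m]$ is a centered quadratic form in $z$, so it is $O_*(\Lambda\delta_*^2\sqrt s)$. With high probability this bound holds for all $t$, $s$ and $n$ at once. Minkowski's inequality over $t$ and $n$ then gives $\sum_s|A_s|^2/(Ns)^2\le C\Lambda^3\delta_*^4$. By Proposition 4,

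$$\sum_s|A_s|^2/\gamma_s^2\le C\Lambda^4\delta_*^4\le C/N .\tag{9}$$

*Variance.* For a circular Gaussian vector $y'$ with covariance $\Sigma'$, the variance of $y'^HAy'$ is $\|\Sigma'^{1/2}A\Sigma'^{1/2}\|_F^2$. This is increasing in $\Sigma'$. The part of $T_s$ that is quadratic in $y'$ therefore has variance at most $(1+C\delta_*)^2\beta_s$.

The linear part is uncorrelated with it and has variance at most $C\Lambda\delta_*^2\beta_s$. Thus

$$\operatorname{Var}(T_s\mid\text{pilots})\le(1+o(1))\beta_s .\tag{10}$$

*Gain.* The conditional mean of $|y[m]|^2$ is $p[m]+O(\Lambda\delta_*^2)$, and $\sum_m|w_s[m]|\le Cs$. Conditionally on the pilots,

$$\Gamma_s-\gamma_s=O(\Lambda\delta_*^2Ns)+O_*(\Lambda^{3/2}s\sqrt N).$$

Hence w.h.p. $|\Gamma_s/\gamma_s-1|\le C\Lambda^2\delta_*$ for all $s$. On that event,

$$\|u-\theta\|\le(1+o(1))\Big(\sum_{s\ne0}\frac{|T_s-j\check\theta_s\gamma_s|^2}{\gamma_s^2}\Big)^{1/2}+C\Lambda^2\delta_*^2 .$$

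By (9), (10) and Proposition 4, the sum has conditional expectation at most $(1+o(1))\rho(p)+C/N$. The square of the last term is at most $C/N$. Since $\rho(p)\ge c\Lambda/N$ and $\mathcal L\le\|u-\theta\|^2$, the theorem follows. ∎

## VI. LIMITS FOR A KNOWN SCENE

We now prove Theorem 3. The information formula below is the circulant counterpart of one used in the separation of nonstationary sources [18]. The sum $\rho(p)$ plays the role that the inverse graph Laplacian plays in synchronization bounds [19].

*Proof of Theorem 3:* Take $\phi=\theta$ real with mean zero. In a direction $u$, the covariance of a column has derivative unitarily equivalent to $j(UP-PU)$, where $U=F^H\operatorname{diag}(u)F$. The Gaussian formula $\operatorname{tr}(\Sigma^{-1}\dot\Sigma\Sigma^{-1}\dot\Sigma)$, summed over the columns, gives Fisher information $\sum_{s\ne0}\lambda_s|\check u_s|^2$ at every $\theta$. In the orthonormal sine and cosine basis, the information matrix is therefore diagonal with entries $\lambda_s$.

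Give the coordinates independent centered Gaussian priors with variances $K/\lambda_s$, where $K>0$. Write $\rho=\rho(p)$. Each $\theta[k]$ has variance $K\rho$, so $\mathbb E\|\theta^3\|^2=15(K\rho)^3$.

The van Trees inequality [20] bounds the Bayes mean-square error of each coordinate below by the reciprocal of the sum of the data and prior informations. Hence every estimator $\vartheta$ satisfies

$$\mathbb E\|\vartheta-\theta\|^2\ge K\rho/(K+1).\tag{11}$$

It remains to pass from this loss to $\mathcal L$. Given $\hat\phi$, multiply $e^{j\hat\phi}$ by the constant phase and integer linear phase that bring it closest to $1$. Call the result $f$. Let $\vartheta$ be $\operatorname{Im}f$ with its mean removed, projected onto the ball of radius $1/8$. Put $\ell=\mathcal L(\hat\phi,\theta)^{1/2}$. We claim that, for $0<\eta\le1$,

$$\|\vartheta-\theta\|\le(1+C\eta)\ell+C\eta^{-2}\|\theta^3\|,\tag{12}$$

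with $C$ absolute. Note that $\|\theta\|^3\le\|\theta^3\|$.

If $\|\theta\|>1/8$, the left side is at most $2\|\theta\|\le128\|\theta^3\|$. If $\|\theta\|\le1/8$ and $\ell\ge3/8$, it is at most $1/4\le\ell$.

In the remaining case, $f$ is within $\ell$ of $e^{j(\theta+\alpha+2\pi\tau k/M)}$ for some $\tau$ and some $|\alpha|\le\pi$. Also $\|f-1\|\le\ell+\|\theta\|$. Therefore

$$\|e^{j(\alpha+2\pi\tau k/M)}-1\|\le2(\ell+\|\theta\|)\le1 .$$

The left side equals $\sqrt2$ unless $\tau\equiv0$. So $\tau\equiv0$ and $|\alpha|\le\pi(\ell+\|\theta\|)$.

Now $|\sin(\alpha+x)-\sin\alpha-x|\le\alpha^2|x|+|x|^3$. Neither removing the mean nor projecting increases the distance to $\theta$. Hence

$$\|\vartheta-\theta\|\le\ell+\alpha^2\|\theta\|+\|\theta^3\| .$$

Since $\ell^2\|\theta\|\le\eta\ell+\eta^{-2}\|\theta\|^3$, this proves (12).

Let $\mathcal R=\sup_\phi\mathbb E\mathcal L$. By (11), (12) and Minkowski's inequality,

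$$\sqrt{K\rho/(K+1)}\le(1+C\eta)\sqrt{\mathcal R}+C\eta^{-2}(K\rho)^{3/2}.$$

For the first assertion, take $\eta=1$ and $K=c_0\min\{1,1/\rho\}$ with $c_0$ small. For the second, let $\rho\to0$, and then let $K\to\infty$ and $\eta\to0$. ∎

## VII. CONSEQUENCES FOR SAR DATA ACQUISITION

*Rivers, shadows and ideal footprints.* Suppose that every column has power $a$ on one interval and power $b$ elsewhere, with $0<a<b\le1$ fixed. Let the intervals have arbitrary positions, and lengths between fixed fractions of $M$ in $(0,1)$. For $N$ as in Theorem 2, the optimal error is

$$(1+o(1))\ \frac{ab}{(b-a)^2}\ \frac{\ln M}{N}.$$

It is the same whether or not the intervals are known. To leading order, it does not depend on their area.

*Edge width.* Let every column equal $1/2$ on one half of the image and $1$ on the other, with linear transitions of width $\Delta\le M/\Lambda$. This scene satisfies (A) and (B$_\Delta$), and $\lambda_1\le CN/\Delta$. Theorem 3 gives an error of at least $c\min\{1,\Delta/N\}$. Theorem 1 is therefore optimal up to logarithmic factors.

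*Smooth antenna patterns.* Suppose that $\kappa\le p\le1$ and $|\nabla_1p|\le1/(\kappa M)$ everywhere. This describes a smooth beam over featureless terrain with a fixed noise floor. Then $\lambda_1\le CN/M$, so every method has worst-case error at least $c\min\{1,M/N\}$. For square images this does not tend to zero, whereas sharp edges give an error of order $(\ln M)/M$. Thus, at a fixed signal-to-noise ratio, a gradual taper limits every autofocus method. This complements the poor conditioning of MCA reported in [1].

## VIII. CONCLUSION

For Gaussian speckle that is not nearly periodic, the known low-return region of MCA can be replaced by edges of fixed contrast at unknown positions. When the edges are sharp, arbitrary phase errors can be corrected from polylogarithmically many range bins in nearly linear time. For piecewise smooth scenes with power bounded below, the optimal error is $(2+o(1))\ln M/\mathcal E$, and it is attained without knowledge of the scene.

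The upper bounds hold the contrast and signal-to-noise ratio fixed. They do not give exact recovery when the dark region vanishes identically. The exponents $60$ and $160$ have not been optimized and give no guarantee at practical image sizes, and we report no experiments. Correlated speckle and wide-angle polar data are not covered.
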